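# A direct proof of the low-rank lower bound on μ-conductance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Seshadhri, and Gleich showed that any KKT point of a certain low-rank program, together with one eigenvalue, certifies a lower bound on the $\mu$-conductance of a graph. Their argument passes through a spectral relaxation, a semi-definite relaxation, a perturbed semi-definite program, and the duals of the last two. We give a proof that uses none of these. It evaluates one quadratic form at the KKT point and at the centered indicator vector of a set, and subtracts. The proof covers arbitrary non-negative edge weights, for which one constant in the original statement must be corrected. A four-cycle shows that the correction is needed and that the resulting bound can be attained.

## 1 Introduction

In many social and information networks, the best clusters that algorithms find are small. The network community profile (NCP) of Leskovec et al. [11] records this by plotting the least conductance at each set size. A search for good sets only bounds the profile from above. To conclude that no large set of small conductance exists, one needs a certificate.

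Huang, Seshadhri, and Gleich [10] supplied one. They work with $\mu$-conductance, a variant of a notion of Lovász and Simonovits [12] that ignores sets holding less than a $\mu$ fraction of the volume. Their algorithm finds a KKT point of a non-convex low-rank program and corrects its objective value by an eigenvalue. Their main theorem says that half the corrected value is at most the $\mu$-conductance.

The statement involves only a KKT point and a family of vertex sets. The proofs we know connect the two through the optimum of a semi-definite program (SDP). This raises a question:

> *Can the KKT point be compared with a vertex set directly?*

**Main contributions.**

1. We prove the main theorem of [10] by such a comparison, for every rank, every KKT point, and every choice of its multipliers (Theorem 1). The only outside fact used is that $x^TZx\ge\lambda_{\min}(Z)\|x\|^2$ for a symmetric matrix $Z$.
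2. We give the form of the bound that holds for all edge weights. It implies the original when all degrees are at least $1$, and so for every unweighted graph. For smaller degrees the original can fail (Section 4).

**High-level outline.** The multipliers at a KKT point $Y$ define a symmetric matrix $Z$ with $ZY=0$. A set $S$ defines a vector $x$ that obeys the same constraints as $Y$. We expand $x^TZx-\operatorname{Tr}(Y^TZY)$. The terms from the equality constraints cancel, and each term from an inequality constraint has a known sign. What remains bounds the conductance of $S$ from below.

## 2 Preliminaries and Technical Setting

Let $G$ be a connected undirected graph on $V=\{1,\dots,n\}$, $n\ge2$, with symmetric non-negative adjacency matrix $A$. Write $\mathbf 1$ for the all-ones vector, $d=A\mathbf 1$ for the degrees, and $d_{\min}>0$ for the least degree. Set $D=\operatorname{Diag}(d)$ and $L=D-A$. For a set $S$ with indicator vector $\mathbf 1_S$ and complement $\bar S$, let
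$$\operatorname{Vol}(S)=\sum_{i\in S}d_i,\qquad \partial S=\sum_{i\in S,\ j\in\bar S}A_{ij}.$$
Thus $L\mathbf 1=0$ and $\mathbf 1_S^TL\mathbf 1_S=\partial S$. We abbreviate $v=\operatorname{Vol}(G)=\operatorname{Vol}(V)$.

For $0\le\mu\le1/2$, call a non-empty set $S$ *admissible* if $\mu v\le\operatorname{Vol}(S)\le v/2$. Its conductance is $\phi(S)=\partial S/\operatorname{Vol}(S)$. The $\mu$-conductance $\phi_\mu(G)$ is the least conductance of an admissible set, or $+\infty$ if there is none.

### 2.1 The low-rank program

Put
$$a=\frac{\mu}{(1-\mu)v},\qquad b=\frac{1-\mu}{\mu v}.$$
The program of [10] is a Burer–Monteiro factorization [3]. Its variables are a matrix $Y\in\mathbb R^{n\times k}$ with rows $y_i$ and a slack vector $s\in\mathbb R^n$:
$$
\begin{array}{ll}
\text{minimize}&\operatorname{Tr}(Y^TLY)\\
\text{subject to}&\operatorname{Tr}(Y^TDY)=1,\qquad \|Y^Td\|^2=0,\\
&\|y_i\|^2+s_i=b,\qquad 0\le s_i\le b-a\qquad(i\in V).
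\end{array}\tag{LR}
$$
The last line says that $a\le\|y_i\|^2\le b$. A *KKT point* is a feasible point with multipliers $\lambda,\beta\in\mathbb R$ and $\gamma,g,\ell\in\mathbb R^n$ such that, for
$$Z=L-\lambda D-\beta dd^T-\operatorname{Diag}(\gamma),$$
we have
$$ZY=0,\qquad\gamma=\ell-g,\qquad g,\ell\ge0,\qquad g_is_i=\ell_i(b-a-s_i)=0\quad(i\in V).\tag{KKT}$$
When $\mu=0$ we read $b=\infty$. The row bounds are then vacuous, so we omit them and take $\gamma=0$.

### 2.2 Optimality gaps for low-rank SDPs

The proof in [10] relaxes $\mu$-conductance to a spectral program and then to an SDP. It establishes strong duality for this SDP and for a second one with a perturbed objective. The multipliers of (LR) are dual feasible for the second SDP, and a comparison of the two optima finishes the argument.

As noted in [10], the SDP part is also obtainable from Boumal, Voroninski, and Bandeira [2, Theorem 4]. That result uses Riemannian optimization and assumes equality constraints with independent gradients. It requires a reformulation of (LR), since the gradient of $\|Y^Td\|^2$ vanishes at every feasible point. Cifuentes [4, Lemma 1(i)] allows inequalities and uses the conic dual to treat the case $Z\succeq0$.

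The shortest earlier route we know uses the bound of Huang and Gleich [9, Corollary 3.2] for trace-bounded SDPs. That bound needs only weak duality and makes the perturbed SDP unnecessary. To reach the theorem from it, one still has to

- lift the problem to an SDP and compare its optimum with $\phi_\mu(G)$;
- form the trace-bounded dual, including the inequality constraints;
- show that the dual objective at the KKT multipliers equals the corrected value of (LR).

Our proof replaces these three steps, and the corollary itself, with one subtraction.

### 2.3 Test vectors and multipliers

The ingredients we keep are not new. The vector in Lemma 2 is the usual one for the easy side of Cheeger's inequality, and its entrywise bounds come from [10]; see also [8]. Bounding cuts by the eigenvalues of a diagonally shifted graph matrix goes back to Donath and Hoffman [5] and Boppana [1]. Comparing a Lagrangian at two feasible points is the classical sufficiency argument for multipliers, as in Everett [6], and the same mechanism underlies weak duality. Our observation is that this comparison, made between a rank-$k$ point and a single cut vector, proves the whole theorem.

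## 3 Main Theorem

**Theorem 1.** *Fix $0\le\mu\le1/2$ and $k\ge1$. For any KKT point of* (LR), *let*
$$\theta=\max\{0,-\lambda_{\min}(Z)\},\qquad R=\min\Big\{\frac1{d_{\min}},\ \frac{(1-\mu)n}{\mu\operatorname{Vol}(G)}\Big\}.$$
*Then*
$$\tfrac12\big(\operatorname{Tr}(Y^TLY)-\theta R\big)\le\phi_\mu(G).\tag{1}$$
*In particular, if $d_{\min}\ge1$, as in every unweighted graph, then*
$$\tfrac12\Big(\operatorname{Tr}(Y^TLY)-\theta\cdot\min\Big\{1,\frac{(1-\mu)n}{\mu\operatorname{Vol}(G)}\Big\}\Big)\le\phi_\mu(G).\tag{2}$$

Inequality (2) is the main theorem of [10], whose Algorithm 1 computes a KKT point and returns the left side. The condition $d_{\min}\ge1$ is used tacitly there, in passing from $\operatorname{Tr}(DX)=1$ to $\operatorname{Tr}(X)\le1$. Section 4 shows that it cannot be dropped.

We first attach a vector to each set and then compare that vector with $Y$.

### 3.1 A test vector for μ-conductance

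**Lemma 2.** *For every admissible set $S$ there is a vector $x$ with*
$$d^Tx=0,\qquad x^TDx=1,\qquad a\le x_i^2\le b\quad(i\in V),\qquad x^TLx\le2\phi(S).$$

*Proof.* Let $p=\operatorname{Vol}(S)/v$, so that $p>0$ and $\mu\le p\le1/2$. Take
$$x=\frac{\mathbf 1_S-p\mathbf 1}{\sqrt{p(1-p)v}}.$$
Then $d^Tx=0$ by the choice of $p$. We have $x_i^2=\frac{1-p}{pv}$ on $S$ and $x_i^2=\frac{p}{(1-p)v}$ on $\bar S$. Both values lie in $[a,b]$ because $\mu\le p\le1-\mu$. Weighting them by the volumes $pv$ and $(1-p)v$ gives $x^TDx=(1-p)+p=1$. Finally, $L\mathbf 1=0$ gives
$$x^TLx=\frac{\partial S}{p(1-p)v}=\frac{\phi(S)}{1-p}\le2\phi(S).\qquad\square$$

### 3.2 Establishing the bound

*Proof of Theorem 1.* Let $S$ be admissible and take $x$ from Lemma 2. From $x^TDx=1$ and $x_i^2\le b$ we get $\|x\|^2\le\min\{1/d_{\min},\,nb\}=R$.

Expand $Z$, using the equality constraints on $x$ and on $Y$:
$$
\begin{aligned}
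x^TZx&=x^TLx-\lambda-\sum_i\gamma_ix_i^2,\\
0=\operatorname{Tr}(Y^TZY)&=\operatorname{Tr}(Y^TLY)-\lambda-\sum_i\gamma_i\|y_i\|^2.
\end{aligned}
$$
By (KKT), if $\gamma_i>0$ then $\ell_i>0$, so $\|y_i\|^2=a\le x_i^2$. If $\gamma_i<0$ then $g_i>0$, so $\|y_i\|^2=b\ge x_i^2$. Hence $\gamma_ix_i^2\ge\gamma_i\|y_i\|^2$ for every $i$. Subtracting the two lines now gives the third inequality in
$$-\theta R\ \le\ -\theta\|x\|^2\ \le\ x^TZx\ \le\ x^TLx-\operatorname{Tr}(Y^TLY)\ \le\ 2\phi(S)-\operatorname{Tr}(Y^TLY).\tag{3}$$
Minimizing over $S$ proves (1). If $d_{\min}\ge1$, then $R\le\min\{1,nb\}$, and (2) follows because $\theta\ge0$. $\square$

## 4 An Example

This section is not needed for the proof. It explains the constant $1/d_{\min}$.

Let $G$ be the four-cycle with every edge of weight $w>0$. Then $d=2w\mathbf 1$, $v=8w$, and $L$ has eigenvalues $0,2w,2w,4w$. A pair of adjacent vertices is always admissible and has conductance $1/2$. Single vertices and opposite pairs have conductance $1$. So $\phi_\mu(G)=1/2$ for every $\mu$.

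Take $k=1$ and
$$Y=\frac{(1,-1,1,-1)^T}{\sqrt{8w}},\qquad\lambda=2,\qquad\beta=-\frac1{4w},\qquad\gamma=g=\ell=0.$$
This $Y$ is feasible, since $Y^TDY=1$, $Y^Td=0$, and $y_i^2=1/v\in[a,b]$. It satisfies $LY=4wY$, so its objective value is $2$. The matrix
$$Z=L-4wI+w\mathbf 1\mathbf 1^T$$
annihilates $Y$ and $\mathbf 1$, and acts as $-2wI$ on their orthogonal complement. We therefore have a KKT point with $\theta=2w$.

**The bound can be attained.** Since $nb\ge4/v=1/(2w)$, we have $R=1/(2w)$. The left side of (1) is $\frac12(2-1)=\phi_\mu(G)$. Equality thus holds, with $\theta>0$, for every $w$ and every $\mu$.

**The degree condition is needed.** The left side of (2) is at least $\frac12(2-2w)=1-w$. This exceeds $\phi_\mu(G)$ whenever $d_{\min}=2w<1$. So (2) has a counterexample for every value of $d_{\min}$ below $1$. Results for unweighted networks are unaffected.

## 5 Discussion and Future Work

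Because the proof treats one set at a time, it also bounds the NCP at a given volume. For an admissible set of volume $pv$, insert the exact values of $x^TLx$ and $\|x\|^2$ into the middle of (3). This gives
$$\phi(S)\ \ge\ (1-p)\left[\operatorname{Tr}(Y^TLY)-\theta\left((1-p)\frac{|S|}{\operatorname{Vol}(S)}+p\,\frac{|\bar S|}{\operatorname{Vol}(\bar S)}\right)\right].$$
For small sets the leading factor is close to $1$ instead of $1/2$. The correction depends on the average degrees of the two sides instead of the minimum degree. Also, since $d^Tx=0$, one may compute $\theta$ from the restriction of the form $Z$ to $d^\perp$, where $\beta$ plays no role.

As in [10], the bound is a posteriori: nothing here forces $\theta$ to be small. Existing theory gives global optimality at rank-deficient second-order critical points [7, 4], and at all second-order critical points for generic costs and rank of order $\sqrt n$ [2, 4]. It would be useful to find conditions on the graph that keep $\theta$ small at the constant ranks used in practice.

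## References

1. R. B. Boppana. Eigenvalues and graph bisection: an average-case analysis. *FOCS*, 1987.
2. N. Boumal, V. Voroninski, and A. S. Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NeurIPS*, 2016. Corrected version (2018), arXiv:1606.04970.
3. S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming* 95:329–357, 2003.
4. D. Cifuentes. On the Burer–Monteiro method for general semidefinite programs. *Optimization Letters*, 2021. arXiv:1904.07147.
5. W. E. Donath and A. J. Hoffman. Lower bounds for the partitioning of graphs. *IBM Journal of Research and Development* 17:420–425, 1973.
6. H. Everett III. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research* 11:399–417, 1963.
7. M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM Journal on Optimization* 20:2327–2351, 2010.
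8. Y. Huang and D. F. Gleich. A Cheeger inequality for size-specific conductance. arXiv:2303.11452.
9. Y. Huang and D. F. Gleich. Suboptimality bounds for trace-bounded SDPs enable a faster and scalable low-rank SDP solver SDPLR+. arXiv:2406.10407.
10. Y. Huang, C. Seshadhri, and D. F. Gleich. Theoretical bounds on the network community profile from low-rank semi-definite programming. *ICML*, PMLR 202:13976–13992, 2023. arXiv:2303.14550.
11. J. Leskovec, K. J. Lang, A. Dasgupta, and M. W. Mahoney. Community structure in large networks: natural cluster sizes and the absence of large well-defined clusters. *Internet Mathematics* 6:29–123, 2009.
12. L. Lovász and M. Simonovits. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. *FOCS*, 1990.
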